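# Tight limits on optimizing block-structured sketches for nested aggregation of Gaussian process experts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nested aggregation approximates Gaussian process regression by letting each of $p$ experts compress its observations to $m$ numbers, which amounts to applying a block-diagonal sketching matrix. The best unstructured sketch solves an eigenvalue problem, whereas the optimization of the block-structured one has been left open. A simple baseline cuts the best unstructured sketch with $m$ rows into blocks, and so spends $pm$ rows to guarantee the accuracy of $m$. We prove that this guarantee cannot be improved efficiently, for every fixed $m$ and in the worst case over partitioned datasets of unrestricted input dimension. Take the squared exponential, a differentiable half-integer Matérn, or the linear covariance function, with unit hyperparameters. Already for $m+1$ test points, it is NP-hard to decide whether one inducing point per expert achieves an arbitrarily small fixed fraction of the baseline's error bound, or no block-structured sketch improves on that bound by more than this fraction. The baseline also approximates the largest explained variance within a factor $p$. For the squared exponential and linear covariance functions, we show that the factor $p^{1-\varepsilon}$ is NP-hard, and that a computable factor $o(p)$ is impossible unless FPT = W[1].

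**Keywords** Gaussian process regression · Nested aggregation · Linear sketching · Distributed estimation · Hardness of approximation

## 1 Introduction

Aggregation methods make Gaussian process regression (GPR) (Rasmussen and Williams 2006) applicable to large datasets by distributing the observations over $p$ experts and merging short summaries. In nested pointwise aggregation (Rullière et al. 2018; Bachoc et al. 2021), the summaries are the local posterior means at a test point, and they are merged by Gaussian conditioning. Nakai-Kasai and Tanaka (2022) observed that this is conditioning on a block-diagonal linear sketch of the data. Their method, nested aggregation of experts using inducing points (NAE-IP), evaluates the local means at freely chosen points. They also characterized the optimal sketch without block structure, and left the optimization of the block-structured sketch as future work.

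The same design problem occurs in sensor networks, where it is known as the distributed Karhunen–Loève transform or as reduced-dimensionality distributed estimation. The usual algorithms improve one block at a time and need not reach a global optimum (Gastpar et al. 2006; Schizas et al. 2007; Roy and Vetterli 2008). Optimal or nearly optimal designs are available for special noise structures (Fang and Li 2010). In GPR, Wenger et al. (2024) train sparse sketches with a variational objective. On the negative side, the closest earlier result is that of Luo et al. (2005), who proved NP-hardness of the sensor design problem. Hardness of the exact optimum, or even of a multiplicative approximation of a very small error, does not tell how much accuracy an efficient method must give up.

The range of possible answers is wide. Let $\Lambda_j$ be the mean squared error, relative to full GPR, of the best unstructured sketch with $j$ rows. With $m$ rows per expert, the optimal error lies between $\Lambda_{pm}$ and $\Lambda_m$. The upper bound is obtained by cutting the best sketch with $m$ rows into blocks. It takes no advantage of the remaining $(p-1)m$ rows, and one would expect a better design method to do so whenever the instance permits.

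In this paper, we show that no efficient method does so on all instances. For every fixed $m$ we prove two statements.

1. *The error bound $\Lambda_m$ is the exact threshold.* Fix $\eta\in(0,1/2)$ and any number of test points greater than $m$. Unless P = NP, no polynomial-time algorithm always finds a sketch with $m$ rows per expert and error at most $(1-\eta)\Lambda_m$, even under the promise that NAE-IP with one inducing point per expert attains $\eta\Lambda_m$. This holds for the squared exponential (SE), differentiable half-integer Matérn, and linear covariance functions (Theorem 8 and Corollary 9).
2. *The best approximation factor for the explained variance is linear in $p$.* Cutting achieves the factor $p$. For the SE and linear functions, the factor $p^{1-\varepsilon}$ is NP-hard. Unless FPT = W[1], no computable factor $o(p)$ is achievable, even if the running time may contain an arbitrary computable function of $p$ (Theorem 10).

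To our knowledge, neither threshold was known, even for general Gaussian sensor models. Both are worst-case results: the input dimension grows with the instance, the partition is prescribed, and inputs may be repeated. All hyperparameters equal one, and the covariance matrix of the $N$ observations has condition number at most $N+1$.

The reduction starts from a gap between rank one and rank greater than $m$ in a space of moment matrices. Such gaps are known; see Guruswami et al. (2026) for finite fields. The main step is to convert this gap into a gap between $T$ and $m$ predictable directions, with a number of experts that is linear or nearly linear in $T$. For this we prove quantitative forms of a theorem on locally linearly dependent operators (Brešar and Šemrl 1999) and of rank condensers (Gabizon and Raz 2008; Forbes and Shpilka 2012). The reduction is deterministic and does not use the PCP theorem.

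Our notation is as follows. We put $[n]=\{1,\dots,n\}$ and write $e_i$ for standard basis vectors. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the operator norm of a matrix, or the $L^2$ norm of a random variable. The Frobenius norm is $\|\cdot\|_F$, and distances between matrices refer to it. The $j$th largest singular value of $M$ is $s_j(M)$. The orthogonal projection onto a subspace $\mathcal V$ is $\Pi_{\mathcal V}$.

## 2 Gaussian process regression and sketching

### 2.1 Full GPR

We observe $z_n=f(x_n)+\epsilon_n$ at inputs $x_1,\dots,x_N\in\mathbb R^D$. Here $f$ is a centered Gaussian process, and the $\epsilon_n$ are standard normal variables, independent of each other and of $f$. The covariance function is either the linear function $k(x,x')=x^{\mathrm T}x'$, or $k(x,x')=\psi(\|x-x'\|)$ with the SE function $\psi(r)=e^{-r^2/2}$ or the Matérn-$(\nu+1/2)$ function

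$$
\psi(r)=e^{-\sqrt{2\nu+1}\,r}\,\frac{\nu!}{(2\nu)!}\sum_{j=0}^{\nu}\frac{(\nu+j)!}{j!\,(\nu-j)!}\bigl(2\sqrt{2\nu+1}\,r\bigr)^{\nu-j},\qquad \nu\in\{1,2,\dots\}.
$$

In the stationary cases, $f$ is mean-square differentiable, $\psi'(r)<0$ for $r>0$, and

$$
\psi(r)=1-\tfrac12\beta^2r^2+O(r^3),\qquad \psi'(r)=-\beta^2r+O(r^2)\qquad(r\to0). \tag{1}
$$

Here $\beta^2=1$ for the SE function and $\beta^2=(2\nu+1)/(2\nu-1)$ for the Matérn function. We put $\beta=1$ for the linear function, so that always $1\le\beta\le2$.

Let $x_1^*,\dots,x_T^*$ be the test points and let $\mathcal H$ be the linear span of $z_1,\dots,z_N$. Full GPR predicts $f(x_l^*)$ by $\Pi_{\mathcal H}f(x_l^*)$. These predictions have the covariance matrix

$$
K(X^*,X)\,C^{-1}K(X,X^*),\qquad C=K(X,X)+I,
$$

where $K(\cdot,\cdot)$ is the matrix of covariances between two lists of points. We denote its eigenvalues by $\lambda_1\ge\dots\ge\lambda_T$, and put $\lambda_j=0$ for $j>T$.

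### 2.2 Sketching methods

#### 2.2.1 Problem settings

For a matrix $A$ with $N$ columns, let $\mathcal H_A\subset\mathcal H$ be the span of the entries of $Az$, and let $\Pi_A$ be the projection onto it. The prediction based on $Az$ is $\Pi_Af(x_l^*)$. Its mean squared error relative to full GPR and its explained variance are

$$
\mathcal E(A)=\sum_{l=1}^T\|(\Pi_{\mathcal H}-\Pi_A)f(x_l^*)\|^2,\qquad J(A)=\sum_{l=1}^T\|\Pi_Af(x_l^*)\|^2 .
$$

They satisfy $\mathcal E(A)+J(A)=\sum_j\lambda_j$. By Proposition 2 of Nakai-Kasai and Tanaka (2022), the minimum of $\mathcal E(A)$ over all matrices with at most $j$ rows is

$$
\Lambda_j=\sum_{j'>j}\lambda_{j'}, \tag{2}
$$

and it is attained by taking leading eigenvectors of $C^{-1}K(X,X^*)K(X^*,X)$ as rows.

An *instance* consists of rational training inputs, their partition into sub-datasets $X_1,\dots,X_p$, and rational test points. We write $z^{(i)}$ for the observations of expert $i$. A *block-structured sketch* is a matrix $A=\mathrm{diag}[A_1,\dots,A_p]$ in which $A_i$ acts on $z^{(i)}$. One sketch serves all $T$ test points, and each block may depend on the whole instance. Let $\mathcal E_m$ and $J_m$ be the infimum of $\mathcal E$ and the supremum of $J$ when each block has at most $m$ rows.

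#### 2.2.2 Sketches defined by inducing points

NAE-IP assigns inducing points $\bar X_i$ to expert $i$ and uses

$$
A_i=K(\bar X_i,X_i)\bigl(K(X_i,X_i)+I\bigr)^{-1}.
$$

Thus the expert reports $\mathrm E[f(\bar x)\mid z^{(i)}]$ for each of its inducing points $\bar x$. Let $\mathcal E_m^{\mathrm{IP}}$ and $J_m^{\mathrm{IP}}$ be the optimal values with at most $m$ inducing points per expert. Then

$$
\mathcal E_m\le\mathcal E_m^{\mathrm{IP}}\le\mathcal E_1^{\mathrm{IP}},\qquad J_1^{\mathrm{IP}}\le J_m^{\mathrm{IP}}\le J_m. \tag{3}
$$

#### 2.2.3 The cut sketch

Split the columns of an optimal unstructured sketch with at most $m$ rows according to the experts, as $[A_1^\star,\dots,A_p^\star]$. We call $A_{\mathrm{cut}}=\mathrm{diag}[A_1^\star,\dots,A_p^\star]$ the *cut sketch*. It requires only a linear solve and a symmetric eigendecomposition. Its guarantee is elementary.

**Proposition 1** *For every instance,*

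$$
\Lambda_{pm}\le\mathcal E_m\le\mathcal E(A_{\mathrm{cut}})\le\Lambda_m,\qquad J(A_{\mathrm{cut}})\ge\lambda_1+\dots+\lambda_m\ge J_m/p .
$$

*In particular, the cut sketch reproduces the predictions of full GPR when $T\le m$.*

*Proof* The entries of the unstructured sketch $\sum_iA_i^\star z^{(i)}$ belong to $\mathcal H_{A_{\mathrm{cut}}}$, so the cut sketch is at least as accurate. Conversely, a block-structured sketch has at most $pm$ rows. Equation (2) therefore gives $\mathcal E_m\ge\Lambda_{pm}$ and $J_m\le\lambda_1+\dots+\lambda_{pm}\le p(\lambda_1+\dots+\lambda_m)$. □

## 3 Construction of hard instances

From now on $m\ge1$ is fixed and $d=m+1$. We reduce from the problem of deciding whether a graph $G$ has a clique with $\kappa$ vertices. It is NP-hard (Karp 1972), and W[1]-hard with parameter $\kappa$ (Downey and Fellows 1995).

**Assumption 2** The graph $G$ has vertex set $[n]$ and no loops, $2m+1\le\kappa\le n$, and $G$ contains a clique with $\kappa-1$ vertices.

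Both hardness statements persist under this assumption. Smaller values of $\kappa$ are handled by enumeration, and adding a disjoint clique with $\kappa-1$ vertices does not change the answer.

The idea of the construction is as follows. The weights of a linear prediction form a matrix with one row per expert. A nuisance signal of large variance forces this matrix to lie near a subspace $\mathcal Z$. If $G$ has a $\kappa$-clique, then $\mathcal Z$ contains one weight matrix for each test point, and all rows of these matrices are multiples of one vector. A single number per expert then suffices. In general, if each expert reports $m$ numbers, the $i$th rows of any $m+1$ available weight matrices are linearly dependent. We show that, without a clique, some combination of these matrices then carries almost no signal.

### 3.1 A matrix space with a rank gap

A *partial assignment* is a pair $(I,v)$ with $I\subset[\kappa]$, $|I|\le2m$ and $v\in[n]^I$. It is *valid* if $v_iv_{i'}$ is an edge of $G$ for all distinct $i,i'\in I$.

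Consider $a\times b$ matrices whose rows are indexed by the monomials of degree at most $m$ in $\kappa$ variables, and whose columns are indexed by the partial assignments. Then

$$
d\le a=\binom{\kappa+m}{m}\le(n+1)^m,\qquad d\le b\le(n^2+1)^{2m}.
$$

The constant monomial and the empty assignment are listed first. For such a matrix $M$, let $\pi_I(v)$ be the entry in the first row and the column $(I,v)$, and put $\ell(M)=M_{11}$. Let $\mathcal M$ be the linear space defined by the following conditions.

- (M1) $\sum_{w\in[n]}\pi_{I\cup\{i\}}(v,w)=\pi_I(v)$ whenever $|I|<2m$ and $i\notin I$.
- (M2) $\pi_I(v)=0$ whenever $(I,v)$ is not valid.
- (M3) The entry in row $\chi$ and column $(I,v)$ equals $\chi(v)\pi_I(v)$ whenever the monomial $\chi$ involves only variables in $I$.

We need a rank gap that is numerically stable and in which $a$ depends only on $\kappa$ and $m$. The branching argument below is related to the combinatorial gap theorems of Barto and Kozik (2022) and Guruswami et al. (2024).

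**Proposition 3** *Under Assumption 2, the following hold.*

*(a) There is $M\in\mathcal M$ with $\ell(M)=1$ and all entries bounded by $n^m$ in absolute value.*

*(b) If $G$ has a $\kappa$-clique, one can take $M=gu^{\mathrm T}$ in (a), with $u\in\{0,1\}^b$ and $\max_\chi|g_\chi|\le n^m$.*

*(c) If $G$ has no $\kappa$-clique, then $|\ell(M)|\le(2n)^{3m}s_d(M)$ for every $M\in\mathcal M$.*

*Proof* For (a), let $\pi_I$ be the uniform distribution on the injective maps from $I$ into a fixed clique with $\kappa-1\ge2m$ vertices. Define the entries covered by (M3) accordingly, and set the others to zero.

For (b), let $x\in[n]^\kappa$ list a clique. Take $g_\chi=\chi(x)$, and let $u_{(I,v)}$ indicate whether $v=x|_I$.

For (c), we may assume $\ell(M)\ne0$. Put $\rho_j=|\ell(M)|n^{-2j}$. We claim that for each $j=0,\dots,m$ there is a set $I$ with $|I|\le2j$ that carries $j+1$ distinct assignments $v$ with $|\pi_I(v)|\ge\rho_j$. The empty set settles $j=0$.

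Suppose the claim holds for some $j<m$, and fix one of these assignments $v$. By (M1), for each $i\notin I$ there is $x_i$ with $|\pi_{I\cup\{i\}}(v,x_i)|\ge\rho_j/n$. Put $x_i=v_i$ for $i\in I$. Since $x$ is not a clique, there are distinct $i,i'$ such that $x_ix_{i'}$ is not an edge. By (M2), both indices lie outside $I$. Moreover, $\pi_{I'}(x|_{I'})=0$ for $I'=I\cup\{i,i'\}$.

By (M1), each of $(v,x_i)$ and $(v,x_{i'})$ has an extension to $I'$ at which $|\pi_{I'}|\ge\rho_{j+1}$. These two extensions differ, because the only common extension is $x|_{I'}$. Each of the other $j$ assignments on $I$ also has an extension with $|\pi_{I'}|\ge\rho_{j+1}$. This proves the claim.

Let $v^0,\dots,v^m\in[n]^I$ be the assignments obtained for $j=m$. For $j\ne j'$, choose a coordinate $i(j,j')$ in which $v^j$ and $v^{j'}$ differ, and put

$$
P_j(t)=\prod_{j'\ne j}\bigl(t_{i(j,j')}-v^{j'}_{i(j,j')}\bigr).
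$$

Then $|P_j(v^j)|\ge1$, and $P_j(v^{j'})=0$ for $j'\neq j$. The $d\times a$ matrix $P$ of coefficients of these polynomials satisfies $\|P\|\le\sqrt d\,(n+1)^m$. By (M3), the columns $(I,v^0),\dots,(I,v^m)$ of $PM$ form a diagonal matrix whose diagonal entries have absolute value at least $\rho_m$. Hence $\rho_m\le s_d(PM)\le\sqrt d\,(n+1)^ms_d(M)$, which implies (c). □

### 3.2 From local dependence to low rank

Brešar and Šemrl (1999) showed that if $m+1$ real linear maps take linearly dependent values at every vector, then a nontrivial combination of them has rank at most $m$. We prove a quantitative version with a constant that does not depend on the dimensions.

For $M_0,\dots,M_m\in\mathbb R^{L\times b}$, define

$$
Y(\phi)=[M_0^{\mathrm T}\phi,\dots,M_m^{\mathrm T}\phi]\in\mathbb R^{b\times d},\qquad \omega_j=\max_{\|\phi\|\le1}\ \prod_{i=1}^js_i(Y(\phi)),\qquad\omega_0=1. \tag{4}
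$$

**Proposition 4** *There is a unit vector $c=(c_0,\dots,c_m)$ such that $s_d\bigl(\sum_ic_iM_i\bigr)\le d\,2^{d+1}\omega_d^{1/d}$.*

*Proof* Choose $j\in\{0,\dots,m\}$ with $\omega_j>0$ and $\omega_{j+1}/\omega_j\le\omega_d^{1/d}$. If $\omega_d>0$, this is possible because the $d$ ratios have product $\omega_d$. Otherwise, take the largest $j$ with $\omega_j>0$.

Let $\phi_0$ attain $\omega_j$. Let $U$ and $V$ consist of the first $j$ left and right singular vectors of $Y(\phi_0)$, and let $c$ be the next right singular vector. For unit vectors $\phi$ and $y$ with $U^{\mathrm T}y=0$, consider

$$
P(t)=\det\bigl([U,y]^{\mathrm T}Y(\phi_0+t\phi)[V,c]\bigr),\qquad P_0(t)=\det\bigl(U^{\mathrm T}Y(\phi_0+t\phi)V\bigr),
$$

where $P_0=1$ if $j=0$. These polynomials have degree at most $d$. On $[-1,1]$ they are bounded in absolute value by $2^d\omega_{j+1}$ and $2^d\omega_j$, respectively. Bernstein's inequality gives $|P'(0)|\le d2^d\omega_{j+1}$ and $|P_0'(0)|\le d2^d\omega_j$.

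At $t=0$, the matrix defining $P$ is block diagonal and $P_0(0)=\omega_j$. Therefore

$$
P'(0)=\omega_j\,y^{\mathrm T}Y(\phi)c+P_0'(0)\,y^{\mathrm T}Y(\phi_0)c .
$$

Since $|y^{\mathrm T}Y(\phi_0)c|\le s_{j+1}(Y(\phi_0))\le\omega_{j+1}/\omega_j$, we obtain

$$
\Bigl|\phi^{\mathrm T}\Bigl(\sum_ic_iM_i\Bigr)y\Bigr|=|y^{\mathrm T}Y(\phi)c|\le d\,2^{d+1}\,\omega_{j+1}/\omega_j .
$$

This bounds the norm of $\sum_ic_iM_i$ on a subspace of codimension $j\le m$, and hence bounds its $d$th singular value. □

### 3.3 Testing dependence with few experts

Each expert will test linear dependence at one vector $\phi$. For a tight approximation factor, the number of vectors must be nearly linear in $L$. For unit noise variance, the test must also be numerically stable.

Put $r=d^2$. Let $\mathcal P_L$ be the set of homogeneous polynomials of degree $d$ on $\mathbb R^L$ that depend on at most $r$ linear functions of their argument. Write $\|P\|_\infty=\max_{\|\phi\|\le1}|P(\phi)|$. We call $\phi_1,\dots,\phi_q\in\mathbb Z^L$ a *test family with constant $H$* if its first $L$ members are $e_1,\dots,e_L$, all members have norm at most $H$, and

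$$
\|P\|_\infty\le H\max_i|P(\phi_i)|\qquad\text{for all }P\in\mathcal P_L. \tag{5}
$$

We use a Wronskian rank condenser, as in Guruswami and Kopparty (2016). Applying it repeatedly to a tensor factor of bounded size keeps $H$ polynomial.

**Proposition 5** *For each integer $Q\ge2$ there is an integer $H_Q$, computable from $m$ and $Q$, with the following property. For all $t\ge1$ and $L\le rQ^t$, there is a test family in $\mathbb Z^L$ with constant $H_Q^{t+1}$ and*

$$
q\le L+(d+1)^r(r^2Q)^t .
$$

*The family is computable, in time polynomial in $Q^t$ when $Q$ is fixed.*

*Proof* Identify $\mathbb R^{rQ}$ with the univariate polynomials of degree less than $rQ$. For $\tau\in[r^2Q]$, let $E_\tau\in\mathbb Z^{rQ\times r}$ be the matrix whose transpose sends a polynomial to its derivatives of orders $0,\dots,r-1$ at $\tau$. We first show that a sufficiently large $H_Q$ satisfies

$$
\|P\|_\infty\le H_Q\max_\tau\|P\circ(I_{L'}\otimes E_\tau)\|_\infty\qquad\text{for all }L'\ge1\text{ and }P\in\mathcal P_{L'rQ}. \tag{6}
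$$

Write $P(\phi)=P_0(V^{\mathrm T}\phi)$, where $V$ has $r$ orthonormal columns. Each vector in the column space of $V$ is an $L'$-tuple of univariate polynomials. Choose an echelon basis of this space: among basis vectors whose first nonzero component has the same index, these components are linearly independent. For a group of $r'$ such vectors, select the derivatives of orders $0,\dots,r'-1$ of that component.

In this basis, the selected rows of $(I_{L'}\otimes E_\tau^{\mathrm T})V$ form a block triangular $r\times r$ matrix. Its determinant is a product of Wronskians of linearly independent polynomials. It is therefore a nonzero polynomial in $\tau$, of degree less than $r^2Q$. For some $\tau\in[r^2Q]$, the matrix $(I_{L'}\otimes E_\tau^{\mathrm T})V$ thus has rank $r$. Consequently, the maximum in (6) is positive whenever $P\ne0$.

To obtain a uniform constant, note that the columns of $V$ lie in $\mathcal V\otimes\mathbb R^{rQ}$ for some $\mathcal V\subset\mathbb R^{L'}$ of dimension at most $r^2Q$. Neither side of (6) changes under an orthogonal transformation of the first tensor factor, or when unused coordinates of that factor are added or removed. We may therefore assume $L'=r^2Q$. The pairs $(V,P_0)$ with $V^{\mathrm T}V=I$ and $\|P_0\|_\infty=1$ form a compact set, on which the maximum in (6) is continuous and positive. This proves (6).

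A polynomial of degree $d$ on $\mathbb R^r$ is determined by its values on $\{0,\dots,d\}^r$. After increasing $H_Q$, we also have

$$
\|P\|_\infty\le H_Q\max_{y\in\{0,\dots,d\}^r}|P(y)|\qquad\text{for all }P\in\mathcal P_r, \tag{7}
$$

as well as $H_Q\ge d\sqrt r$ and $H_Q\ge\max_\tau\|E_\tau\|$. For a given integer $H_Q$, these requirements, with $L'=r^2Q$ in (6), are first-order statements over the reals. They are decidable (Tarski 1951), so a suitable $H_Q$ can be found by search.

Finally, take all vectors

$$
(I_{Q^{t-1}}\otimes E_{\tau_t})\cdots(I_Q\otimes E_{\tau_2})\,E_{\tau_1}y,\qquad\tau_1,\dots,\tau_t\in[r^2Q],\quad y\in\{0,\dots,d\}^r .
$$

They have norm at most $H_Q^{t+1}$. A linear substitution preserves dependence on at most $r$ linear functions. Hence $t$ applications of (6), followed by (7), give (5) in dimension $rQ^t$. Truncate the vectors to their first $L$ coordinates and prepend the standard basis. □

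Now fix $T>m$, put $L=Ta$, and take a test family with constant $H$. Let $\Phi\in\mathbb Z^{q\times L}$ have the rows $\phi_i^{\mathrm T}$. Regard an $L\times b$ matrix $M$ as a stack of $a\times b$ blocks $M^{(1)},\dots,M^{(T)}$. Define

$$
\mathcal Z=\{\Phi M:\ M^{(1)},\dots,M^{(T)}\in\mathcal M\}\subset\mathbb R^{q\times b},\qquad B(W)=\bigl(W_{(l-1)a+1,\,1}\bigr)_{l\in[T]} .
$$

The first $L$ rows of $\Phi$ form the identity matrix, so $B(\Phi M)=(\ell(M^{(l)}))_{l\in[T]}$.

**Proposition 6** *Suppose that Assumption 2 holds and $G$ has no $\kappa$-clique. Let $S\ge1\ge\varepsilon>0$. Let $W_0,\dots,W_m\in\mathbb R^{q\times b}$ satisfy $\|W_j\|_F\le S$ and $\mathrm{dist}(W_j,\mathcal Z)\le\varepsilon$, and suppose that their $i$th rows are linearly dependent for every $i\in[q]$. Then there is a unit vector $c$ with*

$$
\Bigl\|B\Bigl(\sum_jc_jW_j\Bigr)\Bigr\|\le C_m\sqrt T\,(2n)^{3m}\,(HS^m\varepsilon)^{1/d},
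$$

*where $C_m$ depends only on $m$.*

*Proof* Write $\Pi_{\mathcal Z}W_j=\Phi M_j$, with all blocks of $M_j$ in $\mathcal M$, and define $Y$ by (4). The columns of $Y(\phi_i)$ are the $i$th rows of the matrices $\Phi M_j$. They have norm at most $S$, and each is within $\varepsilon$ of the corresponding member of a linearly dependent family. Thus $s_1(Y(\phi_i))\le\sqrt d\,S$ and $s_d(Y(\phi_i))\le\sqrt d\,\varepsilon$.

Let $U\in\mathbb R^{b\times d}$ have orthonormal columns. The polynomial $\det(U^{\mathrm T}Y(\phi))$ belongs to $\mathcal P_L$, since it depends on $d^2$ linear functions. At each $\phi_i$ its absolute value is at most $d^{d/2}S^m\varepsilon$. Applying (5) and maximizing over $U$ gives $\omega_d\le Hd^{d/2}S^m\varepsilon$.

By Proposition 4, some unit combination $M=\sum_jc_jM_j$ satisfies $s_d(M)\le d^{3/2}2^{d+1}(HS^m\varepsilon)^{1/d}$. Each block $M^{(l)}$ lies in $\mathcal M$ and has $s_d(M^{(l)})\le s_d(M)$. Proposition 3(c) now yields

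$$
\Bigl\|B\Bigl(\sum_jc_jW_j\Bigr)\Bigr\|\le\sqrt T\,(2n)^{3m}s_d(M)+\sqrt d\,\varepsilon .
$$

The claim follows because $\varepsilon\le\varepsilon^{1/d}$. □

### 3.4 Summary of the construction

The test points will lie at distance $R$ from the origin. Table 1 lists the three settings that we use, together with two quantities $\theta$ and $\alpha$ that appear in the analysis.

**Table 1** Settings of the construction

| Setting | Covariance function | $R$ | $\theta$ | $\alpha$ |
|---|---|---|---|---|
| I | SE or Matérn | $1$ | $\psi'(1)^2/\beta^2$ | $\psi(1)/\sqrt\theta$ |
| II | SE | $T$ | $T^2e^{-T^2}$ | $1/T$ |
| III | Linear | $1$ | $1$ | $0$ |

In Algorithm 1, $c_\star$ is a sufficiently large integer that depends only on $m$ and the covariance function.

---

**Algorithm 1** Construction of an instance

*Input:* $(G,\kappa)$ satisfying Assumption 2; an integer $T>m$; an accuracy $\eta$ with $1/\eta$ a positive integer; a test family $\phi_1,\dots,\phi_q\in\mathbb Z^{Ta}$ with integer constant $H$; a setting from Table 1.

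1. Put $p=q+1$, $D=T+qb$, and
$$
\Delta=nTpH/\eta,\qquad S=\Delta^{c_\star},\qquad\Gamma=S^{2m+1},\qquad\delta=S^{-4}\Gamma^{-3}.
$$
2. Define the linear map $F:\mathbb R^{q\times b}\to\mathbb R^D$ by $F(W)=\bigl(B(W),\ \Gamma(W-\Pi_{\mathcal Z}W)\bigr)$.
3. Give expert $i\in[q]$ the locations $x_{i0}=0$ and $x_{i\gamma}=\delta F(e_ie_\gamma^{\mathrm T})$ for $\gamma\in[b]$. Give expert $p$ only the location $x_{p0}=0$.
4. Repeat each location $(S/\delta)^2$ times in the sub-dataset of its expert.
5. Take the test points $x_l^*=Re_l\in\mathbb R^D$ for $l\in[T]$.

---

The space $\mathcal M$ is defined by polynomially many equations with integer coefficients of size at most $n^m$. Hence $\Pi_{\mathcal Z}$ is rational and can be computed by Gaussian elimination. The running time and the size of the output are polynomial in $\Delta$, with an exponent that does not depend on $\kappa$ or $T$.

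### 3.5 Accuracy of sketches on the constructed instances

**Proposition 7** *The instance produced by Algorithm 1 has all training inputs in the unit ball and satisfies the following.*

*(a) $\ |\lambda_1-\theta(1+T\alpha^2)|+\sum_{j=2}^T|\lambda_j-\theta|\le\theta\eta$.*

*(b) If $G$ has a $\kappa$-clique, then $\mathcal E_1^{\mathrm{IP}}\le\theta\eta$.*

*(c) If $G$ has no $\kappa$-clique, then $J_m\le\theta(T\alpha^2+m+\eta)$.*

*Proof* We write $u\lesssim v$ if $u\le\Delta^{c}v$ for an exponent $c$ that depends only on $m$ and the covariance function, and not on $c_\star$. Thus $a,b,q,T,H,\alpha\lesssim1$. A quantity that is $\lesssim1/S$ is at most $\eta$ once $c_\star$ is large enough.

*Step 1: Linearization.* In Settings I and II, put $\xi_0=f(0)$ and $\xi=(\xi_1,\dots,\xi_D)^{\mathrm T}=\nabla f(0)/\beta$. These $D+1$ variables are independent and standard normal, and

$$
\mathrm{Cov}[\xi,f(x)]=-\frac{\psi'(\|x\|)}{\beta\|x\|}\,x\qquad(x\ne0).
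$$

In Setting III, write $f(x)=x^{\mathrm T}\xi$ with $\xi$ standard normal, and put $\xi_0=0$. In all settings, define

$$
h(x)=f(x)-\xi_0-\beta x^{\mathrm T}\xi,\qquad\tilde f_l=f(x_l^*)/\sqrt\theta,\qquad\zeta_l=\alpha\xi_0+\xi_l\quad(l\in[T]).
$$

By the choice of $\theta$ and $\alpha$, the variable $\tilde f_l-\zeta_l$ is orthogonal to $\xi_0$, to $\xi$, and to the noise.

Every training input has norm at most $2\Gamma\delta$, and $2b\Gamma\delta\le1/T$ for large $c_\star$. We claim that

$$
\|h(x)\|+|\mathrm{Cov}[\tilde f_l,h(x)]|\lesssim(\Gamma\delta)^{3/2}=\delta/S^2\qquad\text{whenever }\|x\|\le2b\Gamma\delta. \tag{8}
$$

In Setting III we have $h=0$. In the other settings, (1) gives

$$
\|h(x)\|^2=2-2\psi(\|x\|)+\beta^2\|x\|^2+2\|x\|\psi'(\|x\|)=O(\|x\|^3),
$$

with a constant independent of $D$. In Setting I, the covariance is bounded by the Cauchy–Schwarz inequality, since $\theta$ is a constant. In Setting II, we have $T\|x\|\le1$, and a direct calculation gives

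$$
\mathrm{Cov}[\tilde f_l,h(x)]=T^{-1}\bigl(e^{Te_l^{\mathrm T}x-\|x\|^2/2}-1-Te_l^{\mathrm T}x\bigr)=O(T\|x\|^2).
$$

This proves (8).

*Step 2: Weight matrices.* Each $U\in\mathcal H$ has a unique representation $U=\sum_{j=1}^Nw_jz_j$. For $i\in[q]$ and $\gamma\in[b]$, let $W_{i\gamma}$ be $\beta\delta$ times the sum of the weights on the repetitions of $x_{i\gamma}$. The matrix $W=W(U)$ depends linearly on $U$, and

$$
U=\Bigl(\sum_jw_j\Bigr)\xi_0+F(W)^{\mathrm T}\xi+\sum_jw_j\epsilon_j+U',\qquad U'=\frac1{\beta\delta}\sum_{i,\gamma}W_{i\gamma}h(x_{i\gamma}). \tag{9}
$$

Suppose $\|U\|\le1$. Independence of the noise and the Cauchy–Schwarz inequality on each group of repetitions give $1\ge\sum_jw_j^2\ge\|W\|_F^2/(\beta S)^2$. By (8), it follows that $\|U'\|+|\mathrm{Cov}[\tilde f_l,U']|\lesssim1/S$. The first three terms in (9) are mutually orthogonal, so $\|F(W)\|\le\|U-U'\|\le2$. We conclude that

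$$
\|W\|_F\le2S,\qquad\mathrm{dist}(W,\mathcal Z)\le2/\Gamma,\qquad|\mathrm{Cov}[U,\xi_l]-B(W)_l|\lesssim1/S\quad(l\in[T]). \tag{10}
$$

Furthermore, $\mathrm{Cov}[\tilde f_l-\zeta_l,U]=\mathrm{Cov}[\tilde f_l-\zeta_l,U']$. Taking the supremum over $\|U\|\le1$ gives

$$
\|\Pi_{\mathcal H}(\tilde f_l-\zeta_l)\|\lesssim1/S. \tag{11}
$$

*Step 3: Proof of (a).* Let $\bar z_{i\gamma}$ be the average of the repeated observations at $x_{i\gamma}$. Its noise has standard deviation $\delta/S$. By (8),

$$
\|\bar z_{i0}-\xi_0\|=\delta/S,\qquad\Bigl\|\frac{\bar z_{i\gamma}-\bar z_{i0}}{\beta\delta}-F(e_ie_\gamma^{\mathrm T})^{\mathrm T}\xi\Bigr\|\lesssim1/S. \tag{12}
$$

Take $M$ from Proposition 3(a) and put $W^l=\Phi(e_l\otimes M)\in\mathcal Z$. The entries of $W^l$ are $\lesssim1$ in absolute value, and $F(W^l)^{\mathrm T}\xi=\xi_l$. Summing the approximations in (12) with the coefficients $W^l_{i\gamma}$ shows that $\mathrm{dist}(\zeta_l,\mathcal H)\lesssim1/S$. Together with (11), this gives

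$$
\|\Pi_{\mathcal H}\tilde f_l-\zeta_l\|\lesssim1/S. \tag{13}
$$

The covariance matrix of $(\Pi_{\mathcal H}\tilde f_l)_l$ has the eigenvalues $\lambda_j/\theta$. That of $(\zeta_l)_l$ is $I+\alpha^2\mathbf 1\mathbf 1^{\mathrm T}$, with the eigenvalues $1+T\alpha^2,1,\dots,1$. By (13), the difference of these matrices has norm $\lesssim1/S$. Weyl's inequality proves (a).

*Step 4: Proof of (b).* Take $M=gu^{\mathrm T}$ from Proposition 3(b). Then $W^l=y^lu^{\mathrm T}$, where $y^l=\Phi(e_l\otimes g)$ and $\|y^l\|\lesssim1$. Choose the inducing points

$$
\bar x_i=\sum_{\gamma=1}^bu_\gamma x_{i\gamma}=\delta F(e_iu^{\mathrm T})\quad(i\in[q]),\qquad\bar x_p=0 .
$$

Let $A$ be the resulting sketch, with entries $\bar\mu_i=\mathrm E[f(\bar x_i)\mid z^{(i)}]$.

For $i\in[q]$, equations (8) and (12) show that the local statistic $\bar z_{i0}+\sum_\gamma u_\gamma(\bar z_{i\gamma}-\bar z_{i0})$ approximates $f(\bar x_i)$ with error $\lesssim\delta/S$. The conditional mean $\bar\mu_i$ is at least as accurate. Likewise, $\|\bar\mu_p-\xi_0\|\le\delta/S$. Using (8) once more,

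$$
\Bigl\|\frac{\bar\mu_i-\bar\mu_p}{\beta\delta}-F(e_iu^{\mathrm T})^{\mathrm T}\xi\Bigr\|\lesssim1/S .
$$

Since $\sum_iy_i^lF(e_iu^{\mathrm T})^{\mathrm T}\xi=F(W^l)^{\mathrm T}\xi=\xi_l$, we obtain $\mathrm{dist}(\zeta_l,\mathcal H_A)\lesssim1/S$ for every $l$. By (13),

$$
\mathcal E(A)/\theta=\sum_l\mathrm{dist}(\Pi_{\mathcal H}\tilde f_l,\mathcal H_A)^2\lesssim1/S^2,
$$

which proves (b).

*Step 5: Proof of (c).* Let $A$ be any block-structured sketch with at most $m$ rows per block. Let $\rho$ be the $d$th singular value of the linear map

$$
\mathcal H_A\to\mathbb R^T,\qquad U\mapsto(\mathrm{Cov}[U,\xi_l])_{l\in[T]}, \tag{14}
$$

with $\rho=0$ if $\dim\mathcal H_A<d$. We show that $\rho\lesssim1/S$.

If $\rho>0$, there are orthonormal $U_0,\dots,U_m\in\mathcal H_A$ such that each of their unit combinations has an image of norm at least $\rho$. The weights that an element $U\in\mathcal H_A$ puts on $z^{(i)}$ lie in the row space of $A_i$, which has dimension at most $m$. The $i$th row of $W(U)$ is a fixed linear function of these weights. Hence the $i$th rows of $W(U_0),\dots,W(U_m)$ are linearly dependent for every $i$.

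By (10), Proposition 6 applies with the bounds $2S$ and $2/\Gamma$. It gives a unit combination $U$ of $U_0,\dots,U_m$ with

$$
\|B(W(U))\|\lesssim(S^m/\Gamma)^{1/d}=1/S .
$$

The last inequality in (10) now gives $\rho\lesssim1/S$.

The adjoint of (14) sends $y\in\mathbb R^T$ to $\Pi_A\sum_ly_l\xi_l$. There is therefore a subspace $\mathcal V\subset\mathrm{span}\{\xi_1,\dots,\xi_T\}$ of dimension $T-m$ on which $\Pi_A$ has norm at most $\rho$. Put $\zeta_l'=\zeta_l-\Pi_{\mathcal V}\xi_l$. Then

$$
\sum_l\|\zeta_l'\|^2=T\alpha^2+m,\qquad\|\Pi_A\tilde f_l\|\le\|\zeta_l'\|+\rho+\|\Pi_{\mathcal H}\tilde f_l-\zeta_l\| .
$$

Squaring, summing over $l$ and using (13), we find $J(A)/\theta-(T\alpha^2+m)\lesssim1/S$. The bound is uniform in $A$, which proves (c). □

## 4 Time complexity of optimizing the sketch

### 4.1 Mean squared error

By Proposition 1, the error $\Lambda_m$ can always be guaranteed, and it vanishes for $T\le m$. One more test point makes any fixed relative improvement hard. In this subsection, $\theta$ is the constant of Setting I or III. For the SE function it equals $1/e$.

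**Theorem 8** *Fix integers $T>m\ge1$, a number $\eta\in(0,1/2)$, and one of the covariance functions of Sect. 2.1. For instances with $T$ test points and unrestricted $N$, $p$ and $D$, it is NP-hard to distinguish between*

$$
\mathcal E_1^{\mathrm{IP}}\le\eta\Lambda_m\qquad\text{and}\qquad\mathcal E_m\ge(1-\eta)\Lambda_m .
$$

*This holds even when all training and test points lie in the closed unit ball and $|\Lambda_m-\theta(T-m)|\le\theta\eta$.*

*Proof* Let $(G,\kappa)$ satisfy Assumption 2. Apply Proposition 5 with $L=Ta$, $Q=2$ and $t=\lceil\log_2L\rceil$. Then $q$ and $H$ are polynomial in $n$. Run Algorithm 1 in Setting I or III with a fixed accuracy $\eta'\le\eta/4$. This takes polynomial time.

Proposition 7(a) gives $|\Lambda_m-\theta(T-m)|\le\theta\eta'$, and in particular $\Lambda_m\ge\theta/2$. If $G$ has a $\kappa$-clique, then $\mathcal E_1^{\mathrm{IP}}\le\theta\eta'\le\eta\Lambda_m$ by part (b). Otherwise, parts (a) and (c) give

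$$
\mathcal E_m=\Lambda_m+(\lambda_1+\dots+\lambda_m)-J_m\ge\Lambda_m-2\theta\eta'\ge(1-\eta)\Lambda_m .\qquad\square
$$

**Corollary 9** *Fix $m$, $T$, $\eta$ and the covariance function as in Theorem 8. Unless P = NP, no polynomial-time algorithm returns, on every instance with $\mathcal E_1^{\mathrm{IP}}\le\eta\Lambda_m$, a rational block-structured sketch with at most $m$ rows per block and $\mathcal E(A)\le(1-\eta)\Lambda_m$.*

*Proof* Run such an algorithm, with its polynomial time limit, on the instances of Theorem 8 for the value $\eta/2$. In the first case it returns a sketch with $\mathcal E(A)\le(1-\eta)\Lambda_m$. In the second case every admissible sketch has $\mathcal E(A)\ge(1-\eta/2)\Lambda_m$. Since $\Lambda_m\ge\theta/2$, the cases are separated by evaluating $\mathcal E(A)$ and $\Lambda_m$ to a fixed absolute accuracy.

This takes polynomial time. The eigenvalues of $C$ lie in $[1,N+1]$. Exact orthogonalization gives a basis of the row space of $A$, which we rescale to have norms in $[1,2]$. With these rows, the matrix $ACA^{\mathrm T}$ to be inverted has its eigenvalues in $[1,4(N+1)]$. □

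The gap is also large in absolute terms. For the SE function, with $T$ large and $\eta$ small, it is NP-hard to tell whether the optimal error per test point is close to $0$ or close to $1/e$, while the prior variance is $1$.

### 4.2 Explained variance

An algorithm *approximates* a value $J$ within a factor $\rho$ if it returns a number in $[J/\rho,J]$. By Proposition 1, the number $\lambda_1+\dots+\lambda_m$ approximates $J_m$ within the factor $p$.

**Theorem 10** *Fix $m\ge1$ and take the SE or the linear covariance function. For instances with unrestricted $N$, $p$, $T$ and $D$, the following hold for each of the values $J_m$ and $J_m^{\mathrm{IP}}$.*

*(a) For every $\varepsilon\in(0,1)$, approximation within the factor $p^{1-\varepsilon}$ is NP-hard.*

*(b) Let $\varphi,\vartheta:\mathbb N\to\mathbb N$ be positive computable functions, with $\varphi$ nondecreasing and unbounded. Unless FPT = W[1], no algorithm achieves the factor $p/\varphi(p)$ in time $\vartheta(p)$ times a polynomial in the input size.*

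*Proof* Run Algorithm 1 in Setting II or III with $\eta=1/4$. Then $T\alpha^2\le1/2$. By Proposition 7 and (3), both values are at least $\theta(T-1/2)\ge\theta T/2$ if $G$ has a $\kappa$-clique, and at most $\theta d$ otherwise. An approximation within a factor at most $T/(4d)$ therefore returns at least $2\theta d$ in the first case and at most $\theta d$ in the second. It decides the clique problem, because $\theta$ can be computed to any fixed relative accuracy in time polynomial in $T$. It remains to choose $T$ and the test family.

For (a), put $\varepsilon'=\varepsilon/3$ and fix $Q\ge2$ with $r^2\le Q^{\varepsilon'}$. Take $T=(n+1)^{\lceil m/\varepsilon'\rceil}$, so that $L=Ta\le T^{1+\varepsilon'}$. Use Proposition 5 with the smallest $t\ge1$ for which $rQ^t\ge L$. Then $Q^t\le QL$, the constant $H$ is polynomial in $n$, and

$$
p\le1+L+(d+1)^r(QL)^{1+\varepsilon'}=O\bigl(T^{(1+\varepsilon')^2}\bigr)=O(T^{1+\varepsilon}).
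$$

The construction takes polynomial time. For all sufficiently large $n$, the quantity $p^{1-\varepsilon}=O(T^{1-\varepsilon^2})$ is at most $T/(4d)$. This proves (a).

For (b), use Proposition 5 with $t=1$ and $Q=L=Ta$. Then $T\le p\le C_0aT$, where $C_0=2+(d+1)^rr^2$. Choose the smallest $T>m$ with $\varphi(T)\ge4dC_0a$. It follows that

$$
\frac p{\varphi(p)}\le\frac{C_0aT}{\varphi(T)}\le\frac T{4d}.
$$

Since $m$ is fixed, $a$ depends only on $\kappa$. Hence $T$, $p$, $H$ and the test family are computable from $\kappa$ alone. The time for Algorithm 1, followed by the assumed approximation algorithm, is then bounded by a computable function of $\kappa$ times a polynomial in $n$. This makes the clique problem fixed-parameter tractable, and so FPT = W[1]. □

For the linear function, the total prior variance at the test points of these instances is $T$. The two cases are thus that nearly all of it is explained, or that a fraction at most $(m+1)/T$ is. For the SE function, the test points are far from the data and $\theta$ is exponentially small. In that case Theorem 10 concerns the ratio only, and the absolute gap is provided by Theorem 8.

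## 5 Conclusion

We have determined how far block-structured sketches can be optimized efficiently in the worst case, when each expert reports a fixed number $m$ of values. Unless P = NP, the error bound of the cut sketch cannot be reduced by any fixed fraction, even on instances where one inducing point per expert nearly reproduces full GPR. For the SE and linear covariance functions, its factor $p$ for the explained variance cannot be replaced by a computable factor $o(p)$ unless FPT = W[1]. The hardness of approximating the optimal value applies to inducing points and to general blocks alike.

Our instances have a growing input dimension, a growing number of experts and a prescribed partition. The results do not cover a fixed input dimension, a number of rows that grows with the instance, or the joint choice of the partition and the sketch. Stronger guarantees may be possible in those settings.
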